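# ITERATED SURROGATE DUALITY IN 0–1 PROGRAMMING: THE PRICE OF ONE ROW TOO MANY

Claude

*Autonomous unpublished manuscript*

The bounds that a surrogate dual gives for all cost vectors can be appended to a 0–1 program, and the dual can then be formed again. This paper asks how many such rounds are needed to reach the integer hull when the relaxation keeps $k\ge2$ surrogate constraints. With $n$ variables and any number of rows, the worst case lies between $n/(\log_2k+O(\log\log 4k))$ and $\lceil n/\lfloor\log_2k\rfloor\rceil$. With at most $k$ rows, one round suffices. The main result is that $k+1$ rows already force the worst order, $n/\log k$, when $n$ is large in terms of $k$. The examples are multidimensional knapsack problems with $O(n)$-bit coefficients. In particular, a 0–1 knapsack problem with three rows can have split rank linear in $n$.

*Key words:* Integer Programming, Surrogate Duality, Aggregation Closure, Cutting Plane Rank, Split Cuts.

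## 1. Introduction

Consider a feasible 0–1 program

$$(P)\qquad\text{minimize } cx,\qquad\text{subject to } Ax\le b,\quad x\in S=\{0,1\}^n,$$

where $A$ has $m$ rows. Bounds on the variables are not counted as rows. Following Karwan and Rardin [14], we write $\nu(\cdot)$ for an optimal value, $[T]$ for the convex hull of $T$, and $\bar S$ for $[0,1]^n$. Let $Q=\{x\in\bar S: Ax\le b\}$.

A nonnegative $k\times m$ matrix $U$ defines the relaxation

$$(P^U)\qquad\text{minimize } cx,\qquad\text{subject to } U(Ax-b)\le0,\quad x\in S,$$

and the best such bound is the value of the dual

$$(D_k)\qquad\max_{U\ge0}\ \nu(P^U).$$

The ordinary surrogate dual is $(D_1)$. Glover [13] proposed using several surrogate constraints, and Müller et al. [15] study them computationally.

Karwan and Rardin [14, Theorem 2.3] proved that $(D_1)$ agrees with the linear programming bound for every cost vector only if $Q$ is integral. This suggests an iteration. Let a *round* append to $Ax\le b$ the inequalities $cx\ge\nu(D_k)$, one for each $c$. By their theorem, every round makes progress until $[Q\cap S]$ is reached. We call the number of rounds required the *rank* $r_k(Q)$. If $m\le k$, no rows need be combined and the rank is at most one. What happens when $m=k+1$, so that the relaxation gives up a single row?

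We show that, up to a constant factor, this mildest aggregation can be as slow as any other. For $k\ge2$, every program has rank at most $\lceil n/\lfloor\log_2k\rfloor\rceil$. When the number of rows is unrestricted, the leading constant of this bound is sharp as $k$ grows. For $n\ge n_0(k)$, some program with $k+1$ positive rows and $O(n)$-bit coefficients has rank $\Omega(n/\log k)$, with an absolute implied constant.

The result of one round is known as the knapsack closure [11] when $k=1$, and as the $k$-aggregation closure [3] or $k$-dimensional knapsack closure [7] in general. Bodur et al. [3] give rank lower bounds that are logarithmic in the integrality gap. They also note that an $\Omega(n/\log n)$ bound for fixed $k$ follows from Pokutta and Schulz [16]. Linear lower bounds were obtained by Fleming et al. [12] for semantic cutting planes, which correspond to $k=2$, and by Dash and Dubey [7] for split cuts and their generalizations of fixed order. Their examples have small coefficients, but the number of rows grows with $n$. We know of no earlier linear bound for $k\ge2$, or for split cuts, with a bounded number of rows.

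Our lower bounds also hold for the weaker rounds with $k=1$, but we do not determine the order in that case. Those rounds imply all Chvátal–Gomory cuts, so Del Pia's bound on the Chvátal rank in the cube [9] gives $r_1(Q)=O(n^2)$.

Section 2 relates rounds to disjunctions and proves the upper bound. Section 3 introduces convex sets that shrink slowly under a round and derives the sharp lower bound. Section 4 constructs a slowly converging system of $k+1$ rows in $O(\log k)$ general integer variables. Section 5 represents those variables by binary ones, and Section 6 proves the main theorem.

## 2. Rounds and disjunctions

For any $Y\subseteq\bar S$, define

$$\sigma_k(Y)=\bigcap\,[\{x\in S: h_1(x)\le0,\dots,h_k(x)\le0\}],$$

where the intersection runs over all $k$-tuples of affine functions that are nonpositive on $Y$. The operator $\sigma_k$ preserves inclusions.

**Lemma 2.1.** *One round transforms $Q$ into $\sigma_k(Q)$, which is a polytope between $[Q\cap S]$ and $Q$.*

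**Proof.** A point satisfies $cx\ge\nu(P^U)$ for all $c$ exactly when it lies in the hull of the feasible set of $(P^U)$. The appended inequalities therefore describe the intersection of these hulls over $U$. Each surrogate constraint is valid for $Q$. Conversely, if $h\le0$ on $Q$, linear programming duality gives $u\ge0$ with $h(x)\le u(Ax-b)$ on $\bar S$. The intersection is thus $\sigma_k(Q)$. The inclusions are immediate, and $\sigma_k(Q)$ is a polytope because $S$ has finitely many subsets. ∎

The next theorem is elementary. Basu and Jiang [2] make the comparison in part (i) for split disjunctions, and part (ii) uses the sequential convexification of Balas [1].

**Theorem 2.2.** (i) *If polytopes $T_1,\dots,T_k\subseteq\bar S$ cover $S$, then $\sigma_k(Q)\subseteq[\bigcup_i(Q\cap T_i)]$.*

(ii) *If $k\ge2$, then $r_k(Q)\le\lceil n/\lfloor\log_2k\rfloor\rceil$.*

**Proof.** (i) Let $cx\ge c_0$ hold on every $Q\cap T_i$. For each $i$ there is $u_i\ge0$ such that $x\in T_i$ and $u_i(Ax-b)\le0$ imply $cx\ge c_0$. This follows from linear programming duality if $Q\cap T_i$ is nonempty, and from Farkas' lemma otherwise. The matrix $U$ with rows $u_i$ then has $\nu(P^U)\ge c_0$.

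(ii) Let $Q_J$ be the hull of the points of $Q$ that are binary on the index set $J$. By (i), $\sigma_k(Q)\subseteq Q_J$ whenever $2^{|J|}\le k$. Fixing coordinates at 0 or 1 defines a face, so $(Q_J)_{J'}=Q_{J\cup J'}$. Now treat $\lfloor\log_2k\rfloor$ new coordinates in each round. ∎

## 3. Entropy sets

Fix $M\ge1$. For $\theta\in[-M,M]^n$ and $x,y\in\mathbb R^n$, put

$$g_\theta(x)=\theta x-\sum_j\ln\frac{1+e^{\theta_j}}2,\qquad F(y)=\max_{\theta\in[-M,M]^n}g_\theta(y),$$

and define

$$E(L)=\{y\in\bar S:F(y)\le L\}.$$

Without the bound $M$, these are the entropy level sets used in the study of random 0–1 polytopes [10].

The maximizer $\theta(y)$ is unique. Thus $F$ is convex and differentiable, with gradient $\theta(y)$. Moreover $F(y)=\sum_jf(y_j)$, where $f$ is symmetric about $\frac12$, is positive except for $f(\frac12)=0$, and is smooth near $\frac12$. At the endpoints,

$$f(0)=f(1)=\ln2-\ln(1+e^{-M}).$$

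Let $\mathbf P_y$ and $\mathbf E_y$ refer to a random $x\in S$ with independent coordinates and mean $y\in\bar S$. We shall compare $y$ with points $y'\in\bar S$ satisfying

$$y'_j(1-y'_j)\ge e^{-2M}y_j(1-y_j)\quad\text{for all }j.\tag{1}$$

**Lemma 3.1.** *Let $y\in\bar S$, $\theta=\theta(y)$ and $\phi\in[-M,M]^n$. There is $y'$ satisfying (1) such that, for every $W\subseteq S$,*

$$\mathbf E_y\big(1_W\,e^{g_\phi-g_\theta}\big)\le\mathbf P_{y'}(W).$$

**Proof.** Put $p_j=e^{\theta_j}/(1+e^{\theta_j})$ and $q_j=e^{\phi_j}/(1+e^{\phi_j})$. The measure $e^{g_\phi-g_\theta}\mathbf P_y$ is a product whose $j$th factor has mass

$$(1-y_j)\frac{1-q_j}{1-p_j}+y_j\frac{q_j}{p_j}=1+\frac{(y_j-p_j)(q_j-p_j)}{p_j(1-p_j)}.$$

This is at most one, because $p_j$ is the point nearest to $y_j$ in the interval of possible values of $q_j$.

Let $\mathbf P_{y'}$ be the normalized measure. With $\eta=\phi_j-\theta_j$, its $j$th variance is $y_j(1-y_j)$ times $e^\eta/(1-y_j+y_je^\eta)^2$. This factor is at least $e^{-|\eta|}\ge e^{-2M}$. ∎

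**Definition.** Let $\Gamma$ be an affine map on $\mathbb R^n$, and let $Z$ be a finite subset of its target space. The pair $(\Gamma,Z)$ has the *comparison property* up to level $L^*$, with constants $C>0$ and $K\ge1$, if the following holds. For every $y\in E(L^*)$ with $\Gamma(y)\in[Z]$, and every $p\in Z$, there is $W\subseteq S$ such that

(a) $\Gamma(x)=p$ and $|\theta(y)(x-y)|\le C$ for all $x\in W$;

(b) $\mathbf P_y(W)>0$, and $\mathbf P_{y'}(W)\le K\,\mathbf P_y(W)$ whenever $y'$ satisfies (1).

Under this property, a round in the cube achieves little more than a round in the target space.

**Lemma 3.2.** *Let $(\Gamma,Z)$ have the comparison property, and put $\delta=\ln(kK)+2C$. Let $R$ and $R'$ be polytopes such that, for any $k$ inequalities valid for $R$, the hull of the points of $Z$ satisfying them contains $R'$. If $0\le L\le L^*-\delta$, then*

$$E(L)\cap\Gamma^{-1}(R')\subseteq\sigma_k\big(E(L+\delta)\cap\Gamma^{-1}(R)\big).$$

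**Proof.** The hypothesis implies $R'\subseteq R$. Fix $y^0$ in the left side, affine functions $h_1,\dots,h_k$ that are nonpositive on $E(L+\delta)\cap\Gamma^{-1}(R)$, and any vector $c$. By separation, it suffices to find $x\in S$ with all $h_i(x)\le0$ and $cx\ge cy^0$.

In each convex program below, $y^0$ is feasible and satisfies the only nonlinear constraint strictly. The Kuhn–Tucker conditions therefore apply.

First let $y^i$ maximize $h_i$ on $E(L+\delta)\cap\Gamma^{-1}(R)$, and put $\phi^i=\theta(y^i)$. The conditions give $\lambda_i\ge0$ and an outer normal $\mu^i$ to $R$ at $\Gamma(y^i)$ such that

$$h_i(x)\le\lambda_i\big(g_{\phi^i}(x)-L-\delta\big)+\mu^i\big(\Gamma(x)-\Gamma(y^i)\big)\quad\text{for all }x\in\bar S.\tag{2}$$

Let $Z'$ consist of the $p\in Z$ with $\mu^i(p-\Gamma(y^i))\le0$ for all $i$. By hypothesis, $\Gamma(y^0)\in[Z']$.

Next let $y$ maximize $cy$ over the points of $E(L+C)$ with $\Gamma(y)=\Gamma(y^0)$, and put $\theta=\theta(y)$. There are multipliers such that, for all $x$,

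$$c(x-y^0)=\lambda\,\theta(x-y^0)+\mu\big(\Gamma(x)-\Gamma(y^0)\big)+\eta(x-y^0).\tag{3}$$

Here $\eta$ is an outer normal to $\bar S$ at $y$, $\lambda\ge0$, and $F(y)=L+C$ if $\lambda>0$. Choose $p\in Z'$ with $\mu p\ge\mu\Gamma(y^0)$, and take the set $W$ belonging to $y$ and $p$. By Lemma 3.1 and (b),

$$\mathbf E_y\Big(\sum_ie^{g_{\phi^i}-g_\theta}\,\Big|\,W\Big)\le kK.$$

Hence some $x\in W$ of positive probability satisfies, for all $i$,

$$g_{\phi^i}(x)\le g_\theta(x)+\ln(kK)\le F(y)+C+\ln(kK)\le L+\delta.$$

Since $\Gamma(x)=p\in Z'$, inequality (2) gives $h_i(x)\le0$.

It remains to check that each term on the right of (3) is nonnegative. If $\lambda>0$, then $g_\theta(x)\ge F(y)-C=L\ge g_\theta(y^0)$, which settles the first. The second is nonnegative by the choice of $p$. Finally, $x$ agrees with $y$ wherever $y_j\in\{0,1\}$, so $\eta x=\eta y\ge\eta y^0$. ∎

Our first application is to a version of the cropped cube of Chvátal, Cook and Hartmann [5].

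**Theorem 3.3.** *For all $n\ge1$ and $k\ge2$, some feasible program with $2^n-1$ rows has*

$$r_k(Q)\ge\frac{n}{\log_2k+46\log_2\log_2(4k)}.$$

**Proof.** Let $\Gamma$ be constant and let $Z$ consist of its value. We verify the comparison property at every level, with $C=10M$ and $K=4e^M$. Put $W=\{x\in S:|\theta(y)(x-y)|\le C\}$, and let $\tau^2$ be the variance of $\theta(y)x$ under $\mathbf P_y$. If $\tau\le C/2$, Chebyshev's inequality gives $\mathbf P_y(W)\ge\frac34$, which is enough.

Otherwise we use the Berry–Esseen theorem [18]. For a sum of independent centered terms bounded by $M$, with variance $\tau^2$, the distribution function is within $M/\tau$ of the corresponding normal one. Since $C/\tau<2$,

$$\mathbf P_y(W)\ge\frac{0.47C-2M}{\tau}\ge\frac C{4\tau}.$$

Under $\mathbf P_{y'}$ the standard deviation is at least $e^{-M}\tau$, so

$$\mathbf P_{y'}(W)\le\frac{0.8C+2M}{e^{-M}\tau}=\frac{e^MC}\tau.$$

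Lemma 3.2 now gives $E(L)\subseteq\sigma_k(E(L+\delta))$ for all $L\ge0$, where $\delta=\ln(4k)+21M$.

Let $Q$ be defined by the constraints $\sum_j|x_j-v_j|\ge\varepsilon$ for $v\in S\setminus\{0\}$, where $\varepsilon>0$ is small. These are linear on $\bar S$, and $Q\cap S=\{0\}$. Since $F$ is $M$-Lipschitz in the $\ell_1$ norm, $Q$ contains $E(nf(1)-M\varepsilon)$. The center of the cube therefore survives $t$ rounds whenever $t\delta\le nf(1)-M\varepsilon$. For small enough $\varepsilon$, this yields $r_k(Q)\ge nf(1)/\delta$.

Take $l=\log_2(4k)\ge3$ and $M=\ln l$. Then $f(1)\ge\ln2-1/l$, and

$$\delta/f(1)\le(l+21\log_2l)(1+3/l)\le\log_2k+46\log_2l.\qquad∎$$

Thus, in the worst case and for large $k$, the best choice of $k$ surrogate constraints is asymptotically no faster than enumerating $\log_2k$ variables per round. The example has exponentially many rows, and we now turn to removing them.

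## 4. A slow pyramid in few dimensions

Cook, Kannan and Schrijver [6] observed that split cuts cannot flatten a pyramid over a certain triangle when the height is a continuous variable. Dash and Günlük [8] extended this to simplices. We use the same mechanism, but we need a base whose dimension is only logarithmic in its number of sides.

**Lemma 4.1.** *For each $m\ge3$ there are a dimension $d$ with $2\le d\le2\lceil\log_2m\rceil$, affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^d$ with integer coefficients, and points $p_1,\dots,p_m\in\{0,1\}^d$ such that*

(i) *$\min_i\ell_i(s)\le0$ for all $s\in\mathbb Z^d$;*

(ii) *$\ell_i(p_i)=0$, and $\ell_j(p_i)\ge1$ for $j\ne i$;*

(iii) *the gradient of $\ell_i$ is plus or minus the incidence vector of a set $I_i$, and these sets are distinct.*

**Proof.** For $m=4$, use the functions $s_1,s_2,s_3,3-s_1-s_2-s_3$ and the points $(0,1,1)$, $(1,0,1)$, $(1,1,0)$, $(1,1,1)$.

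For other $m$, let $l$ be least with $2^l+l\ge m$. Then $l+1\le m-l\le2^l$. So there is a binary tree of depth exactly $l$, with $m-l$ leaves, in which every internal node has two children. Identify each leaf with the 0–1 word $\omega$ leading to it. Take $d=2l$ coordinates $s_{a,0},s_{a,1}$, where $1\le a\le l$. Define one function for each level $a$ and one for each leaf $\omega$:

$$\ell_a(s)=2-s_{a,0}-s_{a,1},\qquad\ell_\omega(s)=\sum_{a\le|\omega|}s_{a,\omega_a}.$$

Property (iii) is clear. If $s$ is integral and every $\ell_a(s)\ge1$, each level has a nonpositive coordinate. Following these coordinates from the root leads to a leaf with $\ell_\omega(s)\le0$. This proves (i).

For a leaf $\omega$, extend its word to length $l$. Let $p_\omega$ have $s_{a,\omega_a}=0$ for all $a$ and its other coordinates equal to 1. It satisfies (ii), since the words of distinct leaves disagree at a common position. For a level $a$, choose a leaf $\omega$ of depth $l$ and obtain $p_a$ from $p_\omega$ by raising $s_{a,\omega_a}$ to 1. This point also satisfies (ii). ∎

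Put

$$B=\{s\in\{-1,0,1,2\}^d:\ell_i(s)\ge0\text{ for all }i\},\qquad\bar p=\frac1m\sum_ip_i,\qquad N=m(2d+1).$$

Let $R(h)\subseteq\mathbb R^{d+1}$ be the hull of $B\times\{0\}$ and the apex $(\bar p,h)$.

**Lemma 4.2.** *Let $h>0$. Any $m-1$ inequalities valid for $R(Nh)$ are simultaneously satisfied by one of the points $(p_i,mh)$. The hull of that point and $B\times\{0\}$ contains $R(h)$.*

**Proof.** We show that a valid inequality excludes at most one of the $m$ points. Write it as $\lambda z\le q(s)$, where $q$ is affine with gradient $(q_1,\dots,q_d)$ and is nonnegative on $B$. Suppose that it excludes both $(p_i,mh)$ and $(p_j,mh)$, so that

$$\eta=\max\{q(p_i),q(p_j)\}<\lambda mh.$$

Let $u$ be a unit vector $e_a$ with $a\notin I_i$, or a difference $e_a-e_{a'}$ with $a,a'\in I_i$. A step of $\pm u$ preserves $\ell_i$ and changes each other function by at most one. Thus $p_i\pm u\in B$, and so $|\nabla q\cdot u|\le\eta$. The same holds with $j$ in place of $i$.

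By symmetry we may assume that some $a$ lies in $I_i\setminus I_j$. Then $|q_a|\le\eta$, and it follows that every component of $\nabla q$ is at most $2\eta$ in absolute value. Hence $q(\bar p)\le(2d+1)\eta<\lambda Nh$, contradicting validity at the apex.

For the last assertion, $(\bar p,h)$ is the average of $(p_i,mh)$ and the points $(p_j,0)$ with $j\ne i$. ∎

## 5. Passing to binary variables

An ordinary binary expansion of $(s,z)$ would not serve, because Theorem 2.2 disposes of the few digits of $s$ quickly. Instead we spread every coordinate over all $n$ variables. Random weights with $\Theta(n)$ bits were used by Rothvoß and Sanità [17] to bound the Chvátal rank. For the Fourier method of hitting a prescribed point with a sum of random columns, see Borst, Dadush and Mikulincer [4] and the references there.

Let $d\ge2$, and let $\Delta$ be a positive even integer. We seek a matrix $V$ with columns $(v_j,a_j)$, where $v_j\in\{-1,0,1\}^d$ and $a_j\in\{\Delta,\dots,2\Delta-1\}$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the distance to the nearest integer. Put

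$$u_j=(v_j,a_j/\Delta),\qquad\Omega=[-\tfrac12,\tfrac12]^d\times[-\tfrac\Delta2,\tfrac\Delta2],\qquad\langle t\rangle=\min\{1,|t|\}.$$

Note that $|u_j|\le2\sqrt d$.

**Lemma 5.1.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. If $n\ge n_0(d)$ and $\Delta\le e^{\gamma^2n}$, then $V$ can be chosen so that, for every $t\in\Omega$, at least $2\gamma n$ indices satisfy $\|tu_j\|\ge\gamma\langle t\rangle$.*

**Proof.** Choose all entries independently. Let $a_j$ be uniform, and let each entry of $v_j$ be the difference of two fair bits.

Consider $\mathbf Ee^{2\pi itu_j}$ for a fixed nonzero $t\in\Omega$. Coordinate $a\le d$ contributes the factor $\cos^2\pi t_a\le e^{-4t_a^2}$. The last factor has modulus at most $|\cos(\pi t_{d+1}/2)|$, because $\Delta$ is even. It also has modulus at most $1/(2|t_{d+1}|)$, by summing a geometric series. Consequently

$$|\mathbf Ee^{2\pi itu_j}|\le e^{-\langle t\rangle^2/2}.$$

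Since $1-\cos2\pi\omega\le2\pi^2\|\omega\|^2$, the mean of $\|tu_j\|^2$ is at least an absolute constant times $\langle t\rangle^2$. The mean of $\|tu_j\|^4$ is at most $\min\{1,\mathbf E(tu_j)^4\}$. This is at most an absolute constant times $\langle t\rangle^4$, because the entries of $v_j$ are independent, centered and bounded.

The Paley–Zygmund inequality now gives an absolute $\gamma$ such that $\|tu_j\|\ge2\gamma\langle t\rangle$ with probability at least $3\gamma$. By Hoeffding's inequality, this occurs for at least $2\gamma n$ indices, except with probability at most $e^{-2\gamma^2n}$.

Put $\rho=1/(4\sqrt d)$. The set $\{t\in\Omega:|t|\ge\rho\}$ has a net of mesh $\gamma\rho/(2\sqrt d+2)$ with $O_d(\Delta)$ points. For large $n$, some $V$ succeeds at all of them. Passing from a net point to a nearby $t$ loses at most $\gamma\rho\le\gamma\langle t\rangle$, so the assertion holds for $|t|\ge\rho$. For $|t|\le\rho$ we have $\|tu_j\|=|tu_j|$, and the assertion follows by scaling. ∎

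Fix such a $V$, let $\mathbf 1$ be the vector of ones, and define

$$\Gamma(x)=(s(x),z(x))=Vx-\lfloor V\mathbf 1/2\rfloor,\qquad Z=\{-1,0,1,2\}^d\times\{0,1,\dots,\Delta\}.$$

From now on $M=1$. Define the absolute constants

$$\kappa=(3\gamma^3/16)^{1/2},\qquad\alpha=\kappa^2/8,\qquad\beta=\gamma f(\tfrac14).$$

**Lemma 5.2.** *If $n\ge n_0(d)$ and $\Delta\le e^{\alpha n}$, then $(\Gamma,Z)$ has the comparison property up to level $\beta n$, with $K=5^{d+4}$ and $C=C_0\sqrt d$ for an absolute constant $C_0$.*

**Proof.** All $o(\cdot)$ terms below refer to $n\to\infty$ with $d$ fixed, and are uniform in the other data.

*Choice of $W$.* Let $y\in E(\beta n)$ and $w_j=y_j(1-y_j)$. At most $\gamma n$ coordinates of $y$ lie outside $[\frac14,\frac34]$. Lemma 5.1 therefore gives

$$\sum_jw_j\|tu_j\|^2\ge\kappa^2n\langle t\rangle^2\quad\text{for all }t\in\Omega.\tag{4}$$

In particular, the eigenvalues of $\Sigma=\sum_jw_ju_ju_j^{\mathsf T}$ lie between $\kappa^2n$ and $dn$.

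By weighted least squares, write $\theta_j(y)=\lambda u_j+\theta'_j$ with $\sum_jw_j\theta'_ju_j=0$. Put $\tau^2=\sum_jw_j(\theta'_j)^2$. Then $\lambda\Sigma\lambda+\tau^2\le n/4$, so

$$|\lambda|\le\frac1{2\kappa},\qquad\tau\le\frac{\sqrt n}2,\qquad|\theta'_j|\le\frac{2\sqrt d}\kappa.$$

Let $\xi_0=\varepsilon\kappa/\sqrt d$, where the absolute constant $\varepsilon\le\frac18$ is chosen below. Suppose that $\Gamma(y)\in[Z]$ and $p\in Z$, and define

$$W=\{x\in S:\Gamma(x)=p,\ |\theta'(x-y)|\le1/\xi_0\}.$$

The equation $\Gamma(x)=p$ says that $\sum_j(x_j-y_j)u_j=\zeta$, where $\zeta$ is $p-\Gamma(y)$ with its last coordinate divided by $\Delta$. We have $|\zeta|\le4\sqrt d$. On $W$, therefore,

$$|\theta(y)(x-y)|\le|\lambda||\zeta|+1/\xi_0\le C_0\sqrt d,$$

which proves (a).

*Fourier inversion.* Let $y'$ satisfy (1), the case $y'=y$ included. For $|\xi|\le\xi_0$ and $t\in\Omega$, put

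$$\omega_j=\xi\theta'_j+tu_j,\qquad\chi_{y'}(\xi,t)=\mathbf E_{y'}\exp\Big(2\pi i\sum_j\omega_j(x_j-y_j)\Big).$$

For a continuous $\psi$ supported on $[-1,1]$, let $\hat\psi(r)=\int\psi(u)e^{2\pi iur}du$. Since $\Gamma(x)-p$ is integral,

$$\xi_0\Delta\,\mathbf E_{y'}\Big(1_{\Gamma(x)=p}\,\hat\psi\big(\xi_0\theta'(x-y)\big)\Big)=\int_{-\xi_0}^{\xi_0}\!\int_\Omega\psi(\xi/\xi_0)\,e^{-2\pi it\zeta}\chi_{y'}(\xi,t)\,dt\,d\xi.\tag{5}$$

We use the Fejér kernel and Selberg's minorant (see [19]), given for $|u|\le1$ by

$$\psi_+(u)=5\max\{0,1-2|u|\},\qquad\hat\psi_+(r)=\frac52\Big(\frac{\sin(\pi r/2)}{\pi r/2}\Big)^2,$$

$$\psi_-(u)=1-|u|+\frac{\sin2\pi|u|}{2\pi},\qquad\hat\psi_-(r)=\frac{\sin^2\pi r}{(\pi r)^2(1-r^2)}.$$

They satisfy $\hat\psi_-\le1_{[-1,1]}\le\hat\psi_+$, so (5) bounds $\xi_0\Delta\,\mathbf P_{y'}(W)$ from both sides. Also, $\psi_-$ is nonnegative and nonincreasing in $|u|$, with $\psi_-(\frac12)=\frac12$.

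Put $q(\xi,t)=\sum_jw_j\omega_j^2=\xi^2\tau^2+t\Sigma t$. Both bounds will be compared with

$$G=\int_{-\xi_0}^{\xi_0}\!\int_{\mathbb R^{d+1}}\psi_-(\xi/\xi_0)\,e^{-2\pi^2q(\xi,t)}\,dt\,d\xi.$$

The bounds on $\tau$ and $\Sigma$ show that $G\ge n^{-O_d(1)}$.

*Large frequencies.* The squared modulus of the $j$th factor of $\chi_{y'}$ is $1-4y'_j(1-y'_j)\sin^2\pi\omega_j$. Using $|\sin\pi\omega|\ge2\|\omega\|$, condition (1), and $8e^{-2}>1$, we obtain

$$|\chi_{y'}|\le\exp\Big(-\sum_jw_j\|\omega_j\|^2\Big).$$

If $|t|\le1/(8\sqrt d)$, then $|\xi\theta'_j|\le2\varepsilon\le\frac14$ and $|tu_j|\le\frac14$. Hence $\|\omega_j\|=|\omega_j|$ and $|\chi_{y'}|\le e^{-q}$. For larger $|t|$, the triangle inequality and (4) give

$$\Big(\sum_jw_j\|\omega_j\|^2\Big)^{1/2}\ge\kappa\sqrt n\,\langle t\rangle-\xi_0\tau\ge\tfrac12\kappa\sqrt n\,\langle t\rangle.$$

In both cases $|\chi_{y'}|\le\exp(-\kappa^2n\langle t\rangle^2/4)$. The region $|t|>n^{-2/5}$ therefore contributes to (5) at most

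$$O\big(e^{-\kappa^2n^{1/5}/4}+\Delta e^{-\kappa^2n/4}\big)=o(G).$$

*Upper bound.* On the remaining region, $|\chi_{y'}|\le e^{-q}$. Rescale $(\xi,t)$ by a factor of 5. Since $25>2\pi^2$ and $\psi_-\ge\frac12$ on $[-\frac15,\frac15]$, the integral of $e^{-q}$ over this region is at most $2\cdot5^{d+2}G$. Thus

$$\xi_0\Delta\,\mathbf P_{y'}(W)\le\big(2\cdot5^{d+3}+o(1)\big)G.\tag{6}$$

*Lower bound.* Let $y'=y$ and $|t|\le n^{-2/5}$. The logarithm of the $j$th factor of $\chi_y$ is $-2\pi^2w_j\omega_j^2+O(w_j|\omega_j|^3)$, with an absolute implied constant. Moreover,

$$\sum_jw_j|\omega_j|^3\le4\sum_jw_j\big(|\xi\theta'_j|^3+|tu_j|^3\big)\le8\varepsilon\,\xi^2\tau^2+o(1).$$

Also $t\zeta=o(1)$. For a sufficiently small absolute $\varepsilon$, it follows that

$$e^{-2\pi it\zeta}\chi_y=e^{-2\pi^2q+\mathcal E},\qquad|\mathcal E|\le\pi^2\xi^2\tau^2+o(1).$$

Now $\operatorname{Re}e^{\mathcal E}\ge2-e^{|\mathcal E|}$. Inserting the factor $e^{\pi^2\xi^2\tau^2}$ into the integral $G$ multiplies it by at most $\sqrt2$, as one sees by rescaling $\xi$ and using the monotonicity of $\psi_-$. Restricting $G$ to $|t|\le n^{-2/5}$ changes it by $o(G)$. Hence

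$$\xi_0\Delta\,\mathbf P_y(W)\ge\big(2-\sqrt2-o(1)\big)G\ge G/2.\tag{7}$$

Together, (6) and (7) prove (b). ∎

## 6. One row too many

**Theorem 6.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $k\ge2$ and every $n\ge n_0(k)$, some feasible program $(P)$ with $k+1$ rows has*

$$r_k(Q)>\varepsilon_0\,n/\ln k.$$

*Its constraint coefficients are positive integers with $O(n)$ bits.*

**Proof.** Apply Section 4 with $m=k+1$, so that $d$ and $\ln N$ are $O(\ln k)$. With the constants of Lemma 5.2, the number $\delta=\ln(kK)+2C$ is also $O(\ln k)$. Put

$$r=\lfloor\varepsilon_0n/\ln k\rfloor,\qquad\Delta=4dN^r.$$

For a small absolute $\varepsilon_0$ and large $n$, we have $\Delta\le e^{\alpha n}$ and $1+r\delta\le\beta n$. Take $\Gamma=(s,z)$ and $Z$ from Section 5, and let the rows of $(P)$ be

$$z(x)\le2N^r\,\ell_i(s(x)),\qquad i=1,\dots,k+1.\tag{8}$$

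When the variables are moved to the left, the coefficient of $x_j$ differs from $a_j$ by at most $2dN^r=\Delta/2$. It is therefore a positive integer with $O(n)$ bits. By Lemma 4.1(i), every binary solution has $z(x)\le0$.

Since $\ell_i(\bar p)\ge\frac12$, the pyramid $R(N^r)$ satisfies all the inequalities $z\le2N^r\ell_i(s)$. This proves the case $t=0$ of

$$\sigma_k^t(Q)\supseteq E\big(1+(r-t)\delta\big)\cap\Gamma^{-1}\big(R(N^{r-t})\big),\qquad0\le t\le r.\tag{9}$$

For the inductive step, put $h=N^{r-t-1}$. The set $Z$ contains $B\times\{0\}$ and the points $(p_i,mh)$. By Lemma 4.2, the polytopes $R=R(Nh)$ and $R'=R(h)$ satisfy the hypothesis of Lemma 3.2. That lemma, with Lemma 5.2, gives (9) for $t+1$.

Finally, (4) at the center of the cube shows that the least eigenvalue of $\sum_ju_ju_j^{\mathsf T}$ is at least $4\kappa^2n$. Since $\Gamma(\frac12\mathbf 1)\in[0,1)^{d+1}$, the equation $\Gamma(y)=(\bar p,1)$ has a solution with $|y-\frac12\mathbf 1|=O_d(n^{-1/2})$. For large $n$, this solution lies in $\bar S$ and has $F(y)=O_d(1/n)\le1$. By (9), it survives $r$ rounds. Since $z(y)=1$, it lies outside $[Q\cap S]$, and so $r_k(Q)\ge r+1$.

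The program is feasible because $Q$ is nonempty and its rows are positive, which implies $0\in Q$. ∎

For $k\ge2$ and $n\ge n_0(k)$, the worst rank of a program with $m$ rows thus has only two regimes. It is at most one when $m\le k$. By Theorems 2.2 and 6.1, it is $\Theta(n/\log k)$ for every $m>k$, since rows may be repeated.

The same programs resist disjunctive cuts. A $t$-branch split disjunction is formed from $t$ split disjunctions and has $2^t$ terms. Its rank is defined by adding all such cuts in each round.

**Corollary 6.2.** *For $t\ge1$ and $n$ large in terms of $t$, some 0–1 knapsack problem with $2^t+1$ rows and $O(n)$-bit coefficients has $t$-branch split rank $\Omega(n/t)$, with an absolute implied constant. In particular, three rows suffice for split rank $\Omega(n)$.*

**Proof.** By Theorem 2.2(i), the $t$-branch split closure of a polytope in the cube contains its image under $\sigma_{2^t}$. Both operators preserve inclusions, so the same holds for their iterates. Apply Theorem 6.1 with $k=2^t$. ∎

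This order is best possible, since $\lceil n/t\rceil$ rounds of disjunctions on the variables always suffice.
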